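\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ci}{\perp}
\newcommand{\nci}{\not\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}

\title{Reading Dependencies from Covariance Graphs\\ under Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance graph joins two random variables when they are marginally dependent. To read all the conditional dependencies from it, one has to assume faithfulness. We show that measurement error turns this assumption into a theorem. Let $p$ be any probability distribution. Measure each variable with an independent normal, Poisson or misclassification error or, if the variable is bounded, with an additive error having any analytic density of bounded variation. We prove that, for almost all error levels, a conditional independence holds among the measurements only if the variables involved fall into two marginally independent blocks. Hence every connecting path yields a dependence, and the measurements are faithful to the covariance graph whenever $p$ is Markov with respect to it. For bounded variables and contaminated normal errors, we prove that there are no exceptions at all. In that case the conditional mutual information is bounded below, uniformly in $p$, by a fixed power of the strength of the weakest edge on a connecting path.
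\end{abstract}

\noindent\textbf{Keywords:} covariance graphs, faithfulness, measurement error, strong faithfulness.

\section{Introduction}\label{sec:intro}

In the covariance graph $G$ of a probability distribution $p$, the nodes are the random variables and the edges are the marginally dependent pairs. These graphs go back to \citet{CW93}, and the criterion for reading independencies from them is due to \citet{K96} and \citet{BR03}. \citet{P13} took up the problem of reading dependencies. He proved that two variables are dependent given a set $Z$ if exactly one path joins them through $Z$, provided that $p$ is a weakly transitive and compositional graphoid. Neither restriction can simply be dropped: two paths may cancel, and without weak transitivity even a single path may carry no dependence. In this paper, we show that both restrictions disappear once the variables are observed with error. Let $q$ be the distribution of the measurements. We prove two results.
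\begin{itemize}
\item For \emph{every} $p$, and for almost all levels of the usual kinds of error, the only conditional independencies in $q$ are those that follow from a marginal independence between two blocks of variables (Theorem~\ref{the:generic}). So any connecting path in $G$ gives a dependence in $q$, and $q$ is faithful to $G$ if $p$ is Markov wrt $G$.
\item If the variables are bounded and the errors are contaminated normal, the same holds for \emph{every} $p$ and \emph{every} choice of the error parameters. Moreover, it holds with a polynomial margin that does not depend on $p$ (Theorem~\ref{the:uniform}).
\end{itemize}

The usual defence of faithfulness is that the unfaithful distributions form a null set \citep{SGS93,M95} or a nowhere dense set \citep{BFM24}. \citet[Appendix A]{P13} proves such a result for Gaussian covariance graphs, and then objects to it: a system shaped by evolution or by design is not a random draw, and may well lie in the null set. Our results are not open to this objection, because $p$ may be chosen by an adversary. In the first, only the error levels need to be generic. In the second, the adversary may know the error distributions too.

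Several earlier works are related to ours. Faithfulness is known to be automatic when $G$ is a forest and $p$ is regular Gaussian \citep{MR11} or, more generally, a weakly transitive and compositional graphoid \citep[Corollary 5.1]{P13}. For concentration graphs it is automatic for totally positive graphoids \citep{F17}, and \citet{S17} characterizes it by axioms on the independence model. All these results restrict the graph or the pattern of dependence. It is also well known that an error in a conditioning variable tends to destroy conditional independence; see \citet{Z17} and \citet{B18}. Those works assume a form of faithfulness, whereas we derive it. The closest result that we know is \citet[Proposition 3]{L26}, which expands the minors of a covariance matrix in the amounts added to its diagonal. It shows that a Gaussian independence $i\ci j|Z$ survives generic added variances iff $i\ci j|Z'$ for all $Z'\subseteq Z$. Together with Pe\~na's criterion, this gives our first result when both $p$ and the errors are regular Gaussian. The argument does not extend, since in general independence given every subset of $Z$ is too weak a condition (Example~\ref{exa:resampling}). We know of no counterpart to our second result, which is false for purely normal errors. The margin that it provides is a form of strong faithfulness. This condition was introduced as an assumption by \citet{ZS03}, and \citet{U13} showed that it can fail on a large part of a Gaussian model.

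Our setting is the one in which covariance graphs are commonly applied. Gene expression levels, for instance, are not observed directly. They are seen through noisy intensities, or through counts that are well described by Poisson sampling \citep{SS21}. To know whether the reading for one gene is informative about the reading for another, given some further readings, is to know a dependence in $q$. Our results say that marginal tests are enough to answer all such questions.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:errors} describes the errors and proves the property of them that drives the first result. Section~\ref{sec:indep} shows that measurement leaves the covariance graph and the independencies read from it intact. Section~\ref{sec:dep} contains the two main theorems, their corollaries, and examples that mark their limits. Section~\ref{sec:disc} discusses what remains open. Four analytic lemmas are proven in Appendix~\ref{sec:app}.

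\section{Preliminaries}\label{sec:pre}

Let $V=\{1,\dots,N\}$. We write unions of subsets of $V$ by juxtaposition. The letters $X$, $Y$, $Z$ and $T$ denote disjoint subsets of $V$, of which only $Z$ may be empty. Let $U=(U_i)_{i\in V}$ be a random vector with distribution $p$, where $U_i$ takes values in a Borel set $\Omega_i\subseteq\R$. We do not assume that $p$ has a density. We write $X\ci_pY|Z$ if $U_X$ and $U_Y$ are independent given $U_Z$, and we omit $Z$ if it is empty.

Every distribution satisfies symmetry, decomposition, weak union and contraction. It is a \emph{graphoid} if it also satisfies intersection,
\[
X\ci_pY|ZT\ \land\ X\ci_pT|ZY\ \Rightarrow\ X\ci_pYT|Z.
\]
Following \citet{P13}, a graphoid is a \emph{WTC graphoid} if it satisfies weak transitivity and composition, which are respectively
\begin{align*}
X\ci_pY|Z\ \land\ X\ci_pY|Zk\ &\Rightarrow\ X\ci_pk|Z\ \lor\ k\ci_pY|Z\qquad(k\in V\setminus XYZ),\\
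X\ci_pY|Z\ \land\ X\ci_pT|Z\ &\Rightarrow\ X\ci_pYT|Z.
\end{align*}

The \emph{covariance graph} $G$ of $p$ has the edge $i-j$ iff $i\nci_pj$. A path in $G$ \emph{connects} $X$ and $Y$ given $Z$ if it goes from a node in $X$ to a node in $Y$ and all its nodes are in $XYZ$. We write $X\ci_GY|Z$ if there is no such path. A distribution $q$ is \emph{Markov} wrt $G$ if $X\ci_GY|Z$ always implies $X\ci_qY|Z$, and it is \emph{faithful} to $G$ if the two statements are always equivalent. A WTC graphoid is Markov wrt its covariance graph \citep{K96,BR03}, and a distribution that is faithful to a covariance graph is a WTC graphoid \citep[Theorem 4.2]{P13}.

\begin{definition}
A \emph{split} of $(X,Y,Z)$ is a partition $(A,B)$ of $XYZ$ with $X\subseteq A$ and $Y\subseteq B$. It is \emph{independent} in $p$ if $A\ci_pB$.
\end{definition}

We will use three simple facts about splits.
\begin{itemize}
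\item[S1.] If some split is independent in $p$, then $X\ci_pY|Z$. This follows from symmetry and weak union.
\item[S2.] $X\ci_GY|Z$ iff there is a split with no edge of $G$ between its two parts. Indeed, a connecting path crosses every split. If there is no such path, take as $A$ the nodes that can be reached from $X$ within $XYZ$.
\item[S3.] A distribution $q$ is Markov wrt $G$ iff $A\ci_qB$ for all disjoint $A$ and $B$ with no edge between them. This follows from S1 and S2.
\end{itemize}

We write $I(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual information, and $\varphi_a$ for the normal density with mean zero and variance $a$. We will often use the following standard \emph{moment argument}. Let $\mu$ be a finite signed measure on $\R^d$ with $\int e^{c|u|}\,d|\mu|<\infty$ for some $c>0$. If $\mu$ annihilates all polynomials then $\mu=0$, because its Fourier transform is real analytic and vanishes to infinite order at the origin.

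\section{Measurement Errors}\label{sec:errors}

A \emph{measurement} of $U$ is a random vector $W=(W_i)_{i\in V}$ whose components are independent given $U$, with $W_i$ having a conditional density $\ell_i(w|U_i)$ wrt Lebesgue or counting measure. We denote the distribution of $W$ by $q$.

\begin{definition}\label{def:standard}
A measurement is \emph{standard} if each component is of one of the following types. The type may vary with $i$.
\begin{itemize}
\item[E1.] \emph{Normal error.} $\Omega_i=\R$ and $\ell_i(w|u)=\varphi_{\theta_i}(w-u)$, with $\theta_i>0$.
\item[E2.] \emph{Additive error of general shape.} $\Omega_i$ is a compact interval and $\ell_i(w|u)=\theta_i^{-1}\chi_i((w-u)/\theta_i)$, with $\theta_i>0$. Here $\chi_i$ is a fixed continuous probability density of bounded variation. Each of its restrictions to $(-\infty,0]$ and $[0,\infty)$ extends analytically to a neighbourhood of that half-line.
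\item[E3.] \emph{Poisson sampling.} $\Omega_i=[0,\infty)$ and $\ell_i(w|u)=e^{-\theta_iu}(\theta_iu)^w/w!$, with $\theta_i>0$.
\item[E4.] \emph{Misclassification.} $U_i$ and $W_i$ take values in $\{1,\dots,m_i\}$ with $m_i\ge2$, and $\theta_i=(\ell_i(w|u))_{u,w}$ is a stochastic matrix with positive entries.
\end{itemize}
\end{definition}

Type E2 includes the logistic, Laplace, Student, Cauchy and Gumbel errors. We call $\theta=(\theta_i)_{i\in V}$ the \emph{error levels}. After dropping the last column of each stochastic matrix, $\theta$ ranges over a convex open subset $\Theta$ of a Euclidean space.

In all four types, $\ell_i$ is bounded, and it is continuous in $w$. Moreover, for fixed $w$, it extends holomorphically to a complex neighbourhood of any given $\theta_i$, where it is bounded uniformly in $u\in\Omega_i$. For E1 and E3 this is seen by letting $\theta_i$ have positive real part. For E2 it holds because $w-u$ stays in a compact set.

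We call $\ell_i$ \emph{injective} if the only finite signed measure $\mu$ on $\Omega_i$ with $\int\ell_i(\cdot|u)\,\mu(du)=0$ is $\mu=0$. Type E1 is injective because the characteristic function of the error has no zeros. Type E2 is injective because that function has no zeros near the origin, and the Fourier transform of a compactly supported $\mu$ is entire. Type E3 is injective by the moment argument applied to $e^{-\theta_iu}\mu$. Type E4 is injective if $\det\theta_i\neq0$.

Conditional independence is a quadratic condition on the likelihoods. For this reason we need injectivity not only for the likelihoods but also for their products in pairs. The next lemma provides it, if the error level is allowed to vary.

\begin{lemma}\label{lem:pairs}
Let component $i$ be of type E1, E2, E3 or E4. Let $\nu\neq0$ be a finite signed measure on $\Omega_i\times\Omega_i$ that is invariant under $(u,v)\mapsto(v,u)$. Then there are an error level $\theta_i$ and a value $w$ such that
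\[
\int\ell_i(w|u)\,\ell_i(w|v)\,\nu(du,dv)\neq0.
\]
\end{lemma}

\begin{proof}
We drop the index $i$, and assume that the integral vanishes for all $\theta$ and $w$. Note that a symmetric measure that annihilates the symmetric polynomials annihilates all polynomials.

\emph{Type E1.} Up to a non-zero factor, the integrand is $\exp\{t(u+v)-s(u^2+v^2)\}$, where $(t,s)=(w/\theta,1/(2\theta))$ ranges over $\R\times(0,\infty)$. Differentiating at $(0,1)$ shows that $e^{-u^2-v^2}\nu$ annihilates all polynomials in $u+v$ and $u^2+v^2$. These are all the symmetric polynomials, so the moment argument gives the contradiction $\nu=0$.

\emph{Type E3.} Up to a non-zero factor, the integrand is $(uv)^we^{-\theta(u+v)}$. Differentiating at $\theta=1$ shows that $e^{-u-v}\nu$ annihilates all polynomials in $u+v$ and $uv$. Again $\nu=0$.

\emph{Type E4.} The vector $\ell(1|\cdot)$ ranges over $(0,1)^m$, and a non-zero quadratic form cannot vanish on an open set.

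\emph{Type E2.} For $j\ge0$, let $\nu_j$ be the image of the measure $((u+v)/2)^j\nu$ under the map $(u,v)\mapsto|u-v|$. The $\nu_j$ have a common compact support, and their total variations grow at most exponentially in $j$. They are not all zero, since otherwise $\nu$ would annihilate all polynomials in $u+v$ and $(u-v)^2$. Let $k$ be the least index with $\nu_k\neq0$. Consider the ambiguity function
\[
\alpha(\tau,y)=\int e^{\ii\tau x}\chi(x-y/2)\,\chi(x+y/2)\,dx.
\]
It is even in $y$, continuous in $\tau$, and bounded by $\alpha(0,0)=\int\chi^2$. Multiply the vanishing integral by $e^{\ii\xi w}$, integrate over $w$, and substitute $w=(u+v)/2+\theta x$. Expanding $e^{\ii\xi(u+v)/2}$ in a power series gives
\[
\sum_{j\ge k}\frac{(\ii\xi)^j}{j!}\int\alpha(\theta\xi,y/\theta)\,\nu_j(dy)=0.
\]
Dividing by $\xi^k$ and letting $\xi\to0$, we get $\int\alpha(0,y/\theta)\,\nu_k(dy)=0$ for all $\theta>0$. Now let
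\[
\beta(y)=\alpha(0,0)-\alpha(0,y)=\frac12\int(\chi(x+y)-\chi(x))^2\,dx.
\]
This function is non-negative, bounded and not identically zero. It is $O(y)$ because $\chi$ has bounded variation. Letting $\theta\to\infty$ therefore shows that $\nu_k$ has total mass zero, and so $\int\beta(y/\theta)\,\nu_k(dy)=0$ for all $\theta$. Multiply this by $\theta^{s-1}$ with $0<s<1$ and integrate over $\theta$. By Fubini's theorem,
\[
\int_0^\infty\beta(x)\,x^{-s-1}\,dx\cdot\int y^s\,\nu_k(dy)=0.
\]
The first factor is finite and positive. The second is holomorphic in $\operatorname{Re}s>0$, so it vanishes on that whole half-plane. Thus all the moments of $\nu_k$ vanish, which contradicts $\nu_k\neq0$.
\end{proof}

Our second main result concerns the model of \citet{T60} for an instrument that is occasionally less precise than usual.

\begin{definition}\label{def:contaminated}
A measurement is \emph{contaminated normal} if, for all $i\in V$,
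\[
\ell_i(w|u)=(1-\varepsilon_i)\,\varphi_{a_i}(w-u)+\varepsilon_i\,\varphi_{b_i}(w-u),\qquad 0<a_i<b_i,\quad 0<\varepsilon_i<1.
\]
\end{definition}

The parameters may be arbitrarily small, and they may be the same for all $i$. These $\ell_i$ are injective, because the error has a positive characteristic function.

\section{Reading Independencies}\label{sec:indep}

Measurement error destroys the independencies read from a concentration graph. In contrast, it preserves those read from a covariance graph. The following elementary theorem records this in the form that we need.

\begin{theorem}\label{the:indep}
Suppose that every $\ell_i$ is injective. Then $X\ci_qY|Z$ iff $U_X$ and $U_Y$ are independent given $W_Z$. In particular, $p$ and $q$ have the same marginal independencies and the same covariance graph $G$, and $q$ is Markov wrt $G$ iff $p$ is.
\end{theorem}

\begin{proof}
We first note that the product of two injective kernels $K_1$ and $K_2$ is injective. Suppose that it maps $\mu$ to zero. For any measurable $F_2$, the kernel $K_1$ maps the measure $F_1\mapsto\int1_{F_1}(u_1)K_2(F_2|u_2)\,d\mu$ to zero, so this measure is zero. Hence $K_2$ maps $\mu(F_1\times\cdot)$ to zero for every $F_1$, and $\mu=0$. By induction, the kernel $K$ from $U_{XY}$ to $W_{XY}$ is injective.

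Let $\pi$ be the distribution of $U_{XY}$ given $W_Z=w$, with marginals $\pi_X$ and $\pi_Y$. The distribution of $W_{XY}$ given $W_Z=w$ is $K\pi$, and the product of its two marginals is $K(\pi_X\otimes\pi_Y)$. These agree iff $\pi=\pi_X\otimes\pi_Y$. This proves the first statement. The others follow by taking $Z=\emptyset$ and using S3.
\end{proof}

\section{Reading Dependencies}\label{sec:dep}

By Theorem~\ref{the:indep} and S1, a split that is independent in $p$ gives a conditional independence in $q$. We now prove that $q$ has no others. We start with an algebraic lemma. Arguments of this kind are familiar from the factorization of multilinear polynomials; see, for instance, \citet{SV10}.

\begin{lemma}\label{lem:factor}
For each $i\in XYZ$, let $t_i$ be a finite block of indeterminates. Let $P(t_X,t_Y,t_Z)$ be a complex polynomial with total degree at most one in each block $t_k$, $k\in Z$. Suppose that $P$ divides a non-zero product $F(t_X,t_Z)\,H(t_Y,t_Z)$. Then $P=P_1(t_A)\,P_2(t_B)$ for some split $(A,B)$.
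\end{lemma}

\begin{proof}
Each irreducible factor of $P$ divides $F$ or $H$, so it is free of $t_Y$ or free of $t_X$. Hence $P=P_1P_2$ with $P_1$ free of $t_Y$ and $P_2$ free of $t_X$. Degrees in a block add under multiplication, so no block $t_k$ with $k\in Z$ occurs in both $P_1$ and $P_2$. Let $A$ consist of $X$ and those $k\in Z$ whose block occurs in $P_1$.
\end{proof}

Let $f$ and $g$ be bounded measurable functions of $U_X$ and $U_Y$ respectively. For each $k\in Z$, let $h_k$ be a bounded measurable function on $\Omega_k$, and put $h=\prod_{k\in Z}h_k(U_k)$. Define
\[
D(f,g,h)=\E[fgh]\,\E[h]-\E[fh]\,\E[gh].
\]

\begin{lemma}\label{lem:witness}
If no split of $(X,Y,Z)$ is independent in $p$, then $D(f,g,h)\neq0$ for some $f$, $g$ and $(h_k)_{k\in Z}$.
\end{lemma}

\begin{proof}
The dependence of each split is witnessed by two product events. There are finitely many splits, so we can partition each $\Omega_i$ into finitely many Borel cells in such a way that no split is independent for the discretized variables. Introduce one indeterminate per cell, and let $t_i(u)$ be that of the cell of $\Omega_i$ containing $u$. Put $P(t)=\E[\prod_{i\in XYZ}t_i(U_i)]$. If $D$ vanished identically, then
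\[
P(t_X,t_Y,t_Z)\,P(1,1,t_Z)=P(t_X,1,t_Z)\,P(1,t_Y,t_Z),
\]
where $1$ stands for setting the indeterminates concerned to one. The right side is non-zero, since $P(1,1,1)=1$. Lemma~\ref{lem:factor} then gives a split with $P(t_A,t_B)=P(t_A,1)\,P(1,t_B)$. This split is independent for the discretized variables, a contradiction.
\end{proof}

\begin{theorem}\label{the:generic}
Let $p$ be any probability distribution on $\prod_{i\in V}\Omega_i$, and let $W$ be a standard measurement. There is a closed subset of $\Theta$ of Lebesgue measure zero such that, for every $\theta$ outside it, every $\ell_i$ is injective and, for all $X$, $Y$ and $Z$,
\begin{equation}\label{eq:main}
X\ci_qY|Z\quad\Longleftrightarrow\quad A\ci_pB\ \text{ for some split }(A,B)\text{ of }(X,Y,Z).
\end{equation}
\end{theorem}

\begin{proof}
Fix a triple $(X,Y,Z)$ with no independent split, and take $f$, $g$ and $(h_k)$ from Lemma~\ref{lem:witness}. If $U'$ is an independent copy of $U$, then
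\[
D(f,g,h)=\E\Big[f(U_X)\,\big(g(U_Y)-g(U'_Y)\big)\prod_{k\in Z}h_k(U_k)\,h_k(U'_k)\Big].
\]
So, as a function of a single $h_k$, the quantity $D$ has the form $\int h_k(u)h_k(v)\,\nu(du,dv)$ for a finite signed measure $\nu$. We may take $\nu$ symmetric, and it is non-zero because $D\neq0$. By Lemma~\ref{lem:pairs}, we can replace $h_k$ by a likelihood $\ell_k(w_k|\cdot)$, at a suitable error level, and keep $D\neq0$. Do this for each $k\in Z$ in turn. We obtain a point $w=(w_k)_{k\in Z}$ such that
\[
\Phi_{X,Y,Z}(\theta)=D\Big(f,g,\prod_{k\in Z}\ell_k(w_k|U_k)\Big)
\]
is not identically zero on $\Theta$. It is real analytic, by the remarks after Definition~\ref{def:standard}.

Suppose that $\Phi_{X,Y,Z}(\theta)\neq0$. The density $q_Z$ of $W_Z$ is then positive at $w$, since otherwise the product of the likelihoods would vanish almost surely. By Bayes' rule,
\[
\Phi_{X,Y,Z}(\theta)=q_Z(w)^2\,\Cov(f,g\mid W_Z=w).
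\]
Both factors are continuous at $w$. So the conditional covariance is non-zero with positive probability, and $U_X$ and $U_Y$ are dependent given $W_Z$.

Let $\Phi$ be the product of the functions $\Phi_{X,Y,Z}$ over all triples with no independent split, and of $\det\theta_i$ over all components of type E4. As $\Theta$ is connected, $\Phi$ is a non-zero real analytic function. Hence its zero set is closed in $\Theta$ and has measure zero. Outside that set every $\ell_i$ is injective, so Theorem~\ref{the:indep} applies. It gives $X\nci_qY|Z$ for each triple with no independent split. For the other triples it gives $X\ci_qY|Z$, by S1.
\end{proof}

The exceptional set depends on $p$, and it can be non-empty (Example~\ref{exa:normal}). Its complement also carries no lower bound on the strength of the dependencies. The next theorem removes both defects.

\begin{theorem}\label{the:uniform}
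Let $M>0$, and let $W$ be a contaminated normal measurement. There are $C,\gamma>0$, depending only on $N$, $M$ and $(a_i,b_i,\varepsilon_i)_{i\in V}$, such that for every probability distribution $p$ on $[-M,M]^V$ and all $X$, $Y$ and $Z$,
\begin{equation}\label{eq:uniform}
I(W_X;W_Y|W_Z)\ \le\ \min_{(A,B)}I(W_A;W_B)\ \le\ C\,I(W_X;W_Y|W_Z)^\gamma,
\end{equation}
where the minimum is over the splits of $(X,Y,Z)$. In particular, \eqref{eq:main} holds for every such $p$.
\end{theorem}

\begin{proof}
The first inequality is the chain rule for mutual information. The last statement follows from \eqref{eq:uniform} and Theorem~\ref{the:indep}. For the second inequality, we marginalize and assume that $V=XYZ$.

A \emph{constant} is a positive number that depends only on $N$, $M$ and the error parameters. We call $F:\R^d\to\R$ \emph{tame} if it has an entire extension such that, for a constant $K\ge1$,
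\begin{equation}\label{eq:tame}
|F(w+\ii v)|\le K\exp\big(K|v|^2-|w|^2/K\big)\qquad(w,v\in\R^d).
\end{equation}
Sums and differences of tame functions on $\R^d$ are tame. A product of tame functions is tame as a function of all the variables that occur in it. Fixing some variables at real values preserves \eqref{eq:tame}, with the same $K$.

For $S\subseteq V$, let $r^S$ be the density of $U$ plus independent normal errors with variances $b_i$ for $i\in S$ and $a_i$ for $i\notin S$. With one indeterminate $t_i$ per node, put
\[
P_w(t)=\sum_{S\subseteq V}r^S(w)\prod_{i\in S}t_i=\int\prod_{i\in V}\big(\varphi_{a_i}(w_i-u_i)+t_i\,\varphi_{b_i}(w_i-u_i)\big)\,p(du).
\]
The density of $W$, also denoted $q$, is a constant times $P_w(t^*)$, where $t_i^*=\varepsilon_i/(1-\varepsilon_i)$. We denote marginal densities by subscripts. Since $|\varphi_a(w+\ii v-u)|=\varphi_a(w-u)e^{v^2/(2a)}$ and $|u|\le M$, the functions $r^S$ and $q$ and all their marginals are tame.

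Each marginal of $q$ lies between $\exp(-C'(1+|w|^2))$ and $C'$ for a constant $C'$. Bounding the Kullback--Leibler divergence by its symmetrization, we get for every split
\begin{equation}\label{eq:kl}
I(W_A;W_B)\le\int(q-q_Aq_B)\log\frac{q}{q_Aq_B}\le C''\int|q-q_Aq_B|\,(1+|w|^2)\,dw
\end{equation}
with $C''$ constant. The right side is bounded by a constant, so we may assume that $I(W_X;W_Y|W_Z)<1$. Fix any $\eta\in(0,1)$ with $I(W_X;W_Y|W_Z)\le\eta$. Call a number, or a function of real arguments, \emph{small} if its absolute value is at most $C\eta^\gamma$ everywhere, for some constants $C$ and $\gamma$. It suffices to show that $I(W_A;W_B)$ is small for some split. We do so in four steps, using the lemmas of Appendix~\ref{sec:app}.

\medskip\noindent\emph{Step 1: The $2\times2$ minors of $q$ are small.} Let $x,x'\in\R^X$, $y,y'\in\R^Y$ and $z\in\R^Z$, and put
\[
\Delta=q(x,y,z)\,q(x',y',z)-q(x,y',z)\,q(x',y,z).
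\]
The same expression for $\bar q=q_{XZ}\,q_{YZ}/q_Z$ is zero. Both $q$ and $\bar q$ have the marginal $q_Z$, so $\int|\Delta|\le4\,(\sup q_Z)\int|q-\bar q|$. By Pinsker's inequality, $\int|q-\bar q|\le\sqrt{2\eta}$. As $\Delta$ is tame, it is small by Lemma~\ref{lem:norms}.

\medskip\noindent\emph{Step 2: The two components of each error can be separated.} Introduce new indeterminates $t'_X$ and $t'_Y$, and let
\[
\Gamma=P_{x,y,z}(t_X,t_Y,t_Z)\,P_{x',y',z}(t'_X,t'_Y,t_Z)-P_{x,y',z}(t_X,t'_Y,t_Z)\,P_{x',y,z}(t'_X,t_Y,t_Z).
\]
We claim that every coefficient of this polynomial is a small function of $(x,y,x',y',z)$. If we evaluate all the indeterminates $t_i$ and $t'_i$ at $t_i^*$, we get a constant times $\Delta$, which is small. We now take the indeterminates one at a time, and replace evaluation by the extraction of a coefficient.

The indeterminates $t_X,t_Y,t'_X,t'_Y,t_Z$ are paired, coordinate by coordinate, with the real variables $x,y,x',y',z$. Consider one indeterminate, belonging to node $i$, and let $s$ be the real variable paired with it. Let $n=2$ if $i\in Z$, and $n=1$ otherwise. Every term in the coefficient of its $j$-th power contains $n-j$ factors of the form $\varphi_{a_i}(s-u)$ and $j$ factors of the form $\varphi_{b_i}(s-u)$, and no other factor involves $s$. Now $\varphi_a(s-u)=e^{-s^2/(2a)}e^{su/a}\varphi_a(u)$ and $|u|\le M$. So, with the other real variables fixed, that coefficient has the form
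\[
e^{-c_js^2}L_j(s),\qquad c_j=\frac{n-j}{2a_i}+\frac{j}{2b_i},
\]
where $L_j$ is entire and $|L_j(s)|\le Ke^{K|s|}$ on $\C$. The constant $K$ does not depend on the other real variables, because the factors containing them are bounded. The numbers $c_0,\dots,c_n$ are distinct because $a_i\neq b_i$. By Lemma~\ref{lem:separate}, if $\sum_j(t_i^*)^je^{-c_js^2}L_j(s)$ is small, then so is each term. The claim follows by induction on the number of indeterminates treated.

\medskip\noindent\emph{Step 3: One split works everywhere.} Consider a general polynomial $P(t)=\sum_S\rho_S\prod_{i\in S}t_i$. Let $J\subseteq\C[\rho]$ be the ideal generated by the coefficients of
\begin{equation}\label{eq:minor}
P(t_X,t_Y,t_Z)\,P(t'_X,t'_Y,t_Z)-P(t_X,t'_Y,t_Z)\,P(t'_X,t_Y,t_Z).
\end{equation}
Let $\rho\neq0$ be a complex zero of $J$. Give $t'_X$ and $t'_Y$ values for which $P(t'_X,t'_Y,t_Z)$ is a non-zero polynomial in $t_Z$. Since \eqref{eq:minor} vanishes, Lemma~\ref{lem:factor} gives $P=P_1(t_A)P_2(t_B)$ for some split, and hence $\rho_\emptyset\rho_V=\rho_A\rho_B$. Therefore
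\[
\prod_{(A,B)}(\rho_\emptyset\rho_V-\rho_A\rho_B)
\]
vanishes at all the zeros of $J$. By Hilbert's Nullstellensatz, some power of it lies in $J$. This is a polynomial identity that does not depend on $p$.

Evaluate the identity at $\rho_S=r^S(w)$. These values are bounded by a constant. The generators of $J$ become coefficients of $\Gamma$ with $x'=x$ and $y'=y$, which are small by Step 2. So the product above is small, and then so is $\min_{(A,B)}|r^\emptyset r^V-r^Ar^B|$. The split attaining the minimum may vary with $w$. However, Lemma~\ref{lem:one} gives a single split $(A,B)$ such that
\begin{equation}\label{eq:rank}
r^\emptyset r^V-r^Ar^B\quad\text{is small on all of }\R^V.
\end{equation}

\medskip\noindent\emph{Step 4: This split is nearly independent.} Write $r=r^\emptyset$, and from now on let $x,x'\in\R^A$ and $y,y'\in\R^B$. Let $\psi_A$ and $\psi_B$ be the products of the densities $\varphi_{b_i-a_i}$ over $A$ and over $B$.

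For fixed $y$, take $f=r(\cdot,y)$ and $g=r^B(\cdot,y)$. Then $\psi_A*f=r^A(\cdot,y)$ and $\psi_A*g=r^V(\cdot,y)$. By \eqref{eq:rank} and Lemma~\ref{lem:energy}, the function
\[
r(x,y)\,r^B(x',y)-r(x',y)\,r^B(x,y)
\]
is small, uniformly in $y$. Next fix $x$ and $x'$, and take $f=r(x,\cdot)$ and $g=r(x',\cdot)$. The last display is $f\,(\psi_B*g)-g\,(\psi_B*f)$. By Lemma~\ref{lem:energy} again,
\[
r(x,y)\,r(x',y')-r(x,y')\,r(x',y)
\]
is small. This function is tame, so its $L^1$ norm is small by Lemma~\ref{lem:norms}. Integrating out $x'$ and $y'$ shows that $\int|r-r_Ar_B|$ is small.

Finally, convolve each coordinate with the probability measure $(1-\varepsilon_i)\delta_0+\varepsilon_i\varphi_{b_i-a_i}$. This turns $r-r_Ar_B$ into $q-q_Aq_B$ and does not increase the $L^1$ norm. By both parts of Lemma~\ref{lem:norms}, the right side of \eqref{eq:kl} is small.
\end{proof}

Theorem~\ref{the:uniform} also covers errors that are the sum of a contaminated normal term and any independent bounded term. The bounded term can be absorbed into $U_i$, and it is injective for the same reason as type E2.

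We now return to the graph. In the next two corollaries, $q$ is either as in Theorem~\ref{the:generic} with $\theta$ outside the exceptional set, or as in Theorem~\ref{the:uniform}.

\begin{corollary}\label{cor:graph}
Let $G$ be the covariance graph of $p$, and so of $q$. If at least one path in $G$ connects $X$ and $Y$ given $Z$, then $X\nci_qY|Z$. If $p$ is Markov wrt $G$, in particular if $p$ is a WTC graphoid, then $q$ is faithful to $G$.
\end{corollary}

\begin{proof}
If there is a connecting path, then by S2 every split has an edge between its parts. So no split is independent in $p$, and \eqref{eq:main} gives $X\nci_qY|Z$. If $p$ is Markov wrt $G$, then so is $q$ by Theorem~\ref{the:indep}.
\end{proof}

Thus, for the measurements of a WTC graphoid, the criterion ``at least one connecting path'' is sound, and it finds every dependence of the distribution at hand. This is the strictest of the notions of completeness considered by \citet[Section 5]{P13}, who shows that no criterion can attain it without measurement error. Two of his three assumptions also become consequences.

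\begin{corollary}
Whatever $p$ is, $q$ satisfies intersection and weak transitivity. It is a WTC graphoid iff $p$ is Markov wrt its covariance graph.
\end{corollary}

\begin{proof}
Let $X\ci_qY|ZT$ and $X\ci_qT|ZY$, and let $(A,B)$ and $(A',B')$ be the independent splits given by \eqref{eq:main}. Both partition $XYZT$. The three blocks $A\cap A'$, $A\cap B'$ and $B$ are mutually independent. So $(A\cap A',B\cup B')$ is an independent split of $(X,YT,Z)$, which proves intersection.

Let $X\ci_qY|Zk$, with independent split $(A,B)$. If $k\in B$, then $(A,B\setminus Y)$ is an independent split of $(X,k,Z)$, so $X\ci_qk|Z$. Likewise, $k\ci_qY|Z$ if $k\in A$. This proves weak transitivity.

If $p$ is Markov wrt $G$, then $q$ is faithful to $G$ and hence a WTC graphoid. If $q$ is a WTC graphoid, then it is Markov wrt $G$, and so is $p$ by Theorem~\ref{the:indep}.
\end{proof}

\begin{corollary}[Strong faithfulness]
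In the setting of Theorem~\ref{the:uniform}, there is $c>0$, not depending on $p$, with the following property. If some path connects $X$ and $Y$ given $Z$, and $|\Cov(U_i,U_j)|\ge\delta$ for each edge $i-j$ of that path, then
\[
I(W_X;W_Y|W_Z)\ge c\,\delta^{2/\gamma}.
\]
\end{corollary}

\begin{proof}
We have $\Cov(U_i,U_j)=\Cov(W_i,W_j)=\int w_iw_j\,(q_{ij}-q_iq_j)$. By the Cauchy--Schwarz inequality, its square is at most
\[
\int w_i^2w_j^2\,\big(\sqrt{q_{ij}}+\sqrt{q_iq_j}\big)^2\cdot\int\big(\sqrt{q_{ij}}-\sqrt{q_iq_j}\big)^2.
\]
The first factor is bounded by a constant, and the second by $I(W_i;W_j)$. Every split $(A,B)$ separates the ends of some edge $i-j$ of the path, and then $I(W_A;W_B)\ge I(W_i;W_j)$. Now apply \eqref{eq:uniform}.
\end{proof}

We close the section with four examples on the hypotheses of the two theorems. The first shows that Theorem~\ref{the:generic} needs an exceptional set, and that Theorem~\ref{the:uniform} fails without contamination.

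\begin{example}\label{exa:normal}
Let the errors be normal. Let $U_1,U_2\in\{0,1\}$ have probabilities proportional to $\exp((u_1+u_2)^2/(2\theta_3))$, and let $U_3=U_1+U_2$. Then $G$ has the edge $1-2$. Given $W_3=w$, the probabilities of $(U_1,U_2)$ are proportional to $\exp(w(u_1+u_2)/\theta_3)$. Hence $1\ci_q2|3$.
\end{example}

In Theorem~\ref{the:generic}, unlike in Theorem~\ref{the:uniform}, the error levels cannot be tied together.

\begin{example}
Let $p$ be Gaussian with unit variances. Let the covariances be $1/4$ for the pairs $\{1,3\}$, $\{2,3\}$ and $\{1,4\}$, be $-1/4$ for $\{2,4\}$, and be zero otherwise. Two paths connect $1$ and $2$ given $\{3,4\}$, and they cancel in $p$. With normal errors,
\[
\Cov(W_1,W_2\mid W_3,W_4)=\frac1{16}\Big(\frac1{1+\theta_4}-\frac1{1+\theta_3}\Big).
\]
So the cancellation survives exactly when $\theta_3=\theta_4$.
\end{example}

Nor is it true that any injective family of errors will do. Some property such as Lemma~\ref{lem:pairs} is needed.

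\begin{example}\label{exa:resampling}
Let $U_1$, $U_2$ and $S$ be independent fair bits, and let $U_3$ be a four-valued variable coding the pair $(S,U_{1+S})$. Then $G$ is the path $1-3-2$, and $p$ is Markov wrt $G$. Both $1\ci_p2$ and $1\ci_p2|3$ hold. Let $W_3$ equal $U_3$ with probability $1-\varepsilon$, and be drawn uniformly otherwise. The probability that $W_3=(0,c)$ given $(U_1,U_2)$ depends only on $U_1$, and that of $W_3=(1,c)$ depends only on $U_2$. Hence $1\ci_q2|3$ for every $\varepsilon$. By Theorem~\ref{the:generic}, almost every misclassification matrix destroys this independence.
\end{example}

Finally, boundedness cannot be dropped from Theorem~\ref{the:uniform}.

\begin{example}
Let $e$ be the contaminated normal error density of node $3$. For $x,y\in\{0,1\}$, put
\[
F_{xy}(w)=\Big(\frac{\sin^2w}{w^2}+\frac{\sin^2(w+1)}{(w+1)^2}\Big)(2+x\cos w)(2+y\cos w).
\]
The Fourier transform of $F_{xy}$ is supported in $[-4,4]$. The function $(1+w^2)F_{xy}$ is bounded and bounded away from zero, and $(1+w^2)F'_{xy}$ is bounded. Take a real Schwartz function $\kappa$ whose Fourier transform is the reciprocal of that of $e$ on $[-4,4]$. For $0<\lambda\le1$, let $\mu_{xy}=\kappa*F_{xy}(\lambda\,\cdot)$, so that $\mu_{xy}*e=F_{xy}(\lambda\,\cdot)$. We have $\int\kappa=1$ and
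\[
|F_{xy}(\lambda w-\lambda t)-F_{xy}(\lambda w)|\le C\lambda|t|(1+t^2)F_{xy}(\lambda w).
\]
So $\mu_{xy}>0$ when $\lambda$ is small enough. Let $(U_1,U_2,U_3)$ have density proportional to $\mu_{u_1u_2}(u_3)$. Given $W_3=w$, the variables $U_1$ and $U_2$ are independent, and each equals one with probability $(2+\cos\lambda w)/(4+\cos\lambda w)$. Hence $1\ci_q2|3$, although $G$ contains the path $1-3-2$.
\end{example}

\section{Discussion}\label{sec:disc}

We have determined the conditional independencies among noisy measurements of an arbitrary distribution: they are those that come from two marginally independent blocks. This holds for almost all levels of the standard errors. For bounded variables with contaminated normal errors it holds always, and with a uniform margin. For such data, cancelling paths and failures of weak transitivity need not be assumed away, and a covariance graph shows all the dependencies as soon as the Markov property holds.

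The results have a negative reading too. Under their hypotheses, a method that uses only the conditional independencies in $q$ can learn nothing about $p$ beyond its marginal independencies. This holds for each $p$, however special. To recover a concentration graph or a Bayesian network of $p$, one must in general use more of $q$ than its independence model. Note also that the dependencies we read are those of $q$. We make no claim about the conditional dependencies of $p$ itself.

Some questions remain. Our constants $C$ and $\gamma$ are not explicit, and they depend on $N$. We do not know the best exponent, nor whether it can be bounded in terms of the length of the connecting path and the degrees in $G$. We do not know whether type E2 can be extended to unbounded variables. Lastly, it would be interesting to characterize the error distributions that admit no bounded exception. The contaminated normal errors are among them, and the normal errors are not.

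\appendix
\section{Appendix: Analytic Lemmas}\label{sec:app}

We use the words \emph{constant}, \emph{tame} and \emph{small} as in the proof of Theorem~\ref{the:uniform}. In each lemma, the constants in the conclusion depend only on those in the hypotheses, on the dimension, and on the number of functions. So the lemmas apply uniformly to families of functions.

We first recall a theorem on the propagation of smallness, due to \citet{V99}; see also \citet[Theorem 4]{A14}. By Cauchy's estimates it takes the following form.

\begin{itemize}
\item[PS.] For every $d\ge1$ and $\omega\in(0,1]$ there are $C_0>0$ and $\tau\in(0,1)$ with the following property. Let $F$ be entire on $\C^d$ and real on $\R^d$, and let $R>0$. Suppose that $|F|\le\Lambda$ on the complex ball of radius $3R$ about the origin. Suppose also that $|F|\le\delta$ on a measurable subset of the real ball $\{|w|\le R\}$ that has at least a fraction $\omega$ of its volume. Then $|F|\le C_0\,\delta^\tau\Lambda^{1-\tau}$ on that real ball.
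\end{itemize}

\begin{lemma}\label{lem:norms}
Let $F$ be tame, and let $K'$ be a constant.
\begin{itemize}
\item[(a)] If $\int|F|$ or $\int F^2e^{-K'|w|^2}dw$ is small, then $F$ is small.
\item[(b)] If $F$ is small, then $\int|F|\,(1+|w|^2)\,dw$ is small.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $|F|\le K$, it suffices to treat the second integral. By Cauchy's estimates, $F$ is Lipschitz on $\R^d$ with a constant $L\ge K$. Let $|F(w_0)|=h>0$. By \eqref{eq:tame}, $|w_0|^2\le K\log(K/h)$. On the ball of radius $h/(2L)\le1/2$ about $w_0$, we have $|F|\ge h/2$ and $|w|^2\le2|w_0|^2+1$. So the integral is at least a constant times $h^{2+d+2KK'}$, and $h$ is small.

(b) This follows from $|F(w)|\le(\sup|F|)^{1/2}(Ke^{-|w|^2/K})^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:separate}
Let $c_1<\dots<c_m$ and $K\ge1$ be constants. Let $F_j(s)=e^{-c_js^2}L_j(s)$, where $L_j$ is entire, real on $\R$, and satisfies $|L_j(s)|\le Ke^{K|s|}$ on $\C$. If $\sum_jF_j$ is small, then every $F_j$ is small.
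\end{lemma}

\begin{proof}
By induction on $m$, it suffices to show that $F_1$ is small when $m\ge2$. Let $|\sum_jF_j|\le\delta$ on $\R$, with $\delta>0$ small. We may assume that $\delta<1$, because $F_1$ is bounded by a constant. Define $R>0$ by $\delta=e^{-c_2R^2}$. For $R/2\le s\le R$,
\[
|L_1(s)|\le\delta e^{c_1R^2}+mKe^{KR}e^{-(c_2-c_1)R^2/4}\le Ce^{-cR^2}
\]
for some constants $C$ and $c$. Apply PS to $L_1$ with $\Lambda=Ke^{3KR}$ and $\omega=1/4$. The exponent in $\Lambda$ is only linear in $R$, so $|F_1|\le|L_1|\le C'e^{-c'R^2}$ on $[-R,R]$ for some constants $C'$ and $c'$. For $|s|>R$, we have $|F_1(s)|\le Ke^{K|s|-c_1s^2}\le C''e^{-c_1R^2/2}$. Since $e^{-R^2}=\delta^{1/c_2}$, both bounds are small.
\end{proof}

\begin{lemma}\label{lem:one}
Let $F_1,\dots,F_m$ be tame functions on $\R^d$. If $\min_j|F_j|$ is small, then some $F_j$ is small.
\end{lemma}

\begin{proof}
Let $\min_j|F_j|\le\delta$ on $\R^d$, with $\delta>0$ small. Again we may assume that $\delta<1$. Take $\tau$ from PS with $\omega=1/m$, and define $R$ by $18KR^2=\tau\log(1/\delta)$. Some $F_j$ satisfies $|F_j|\le\delta$ on at least a fraction $1/m$ of the ball $\{|w|\le R\}$. By \eqref{eq:tame}, we can apply PS with $\Lambda=Ke^{9KR^2}=K\delta^{-\tau/2}$. This gives $|F_j|\le C_0K\delta^{\tau/2}$ on the ball. Outside it, $|F_j|\le Ke^{-R^2/K}=K\delta^{\tau/(18K^2)}$.
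\end{proof}

The last lemma adapts the classical energy proof that an irreducible reversible Markov chain with a finite invariant measure has only constant bounded harmonic functions.

\begin{lemma}\label{lem:energy}
Let $\psi$ be a product of centred normal densities on $\R^d$ whose variances are constants. Let $f$ and $g$ be tame and strictly positive. If $f\,(\psi*g)-g\,(\psi*f)$ is small, then $H(x,x')=f(x)g(x')-f(x')g(x)$ is small.
\end{lemma}

\begin{proof}
Let $\sigma=f+g$ and $\varrho=g/\sigma$, so that $0<\varrho<1$. Since $\psi$ is even,
\begin{align*}
\iint\psi(x-x')\frac{H(x,x')^2}{\sigma(x)\sigma(x')}\,dx\,dx'
&=\iint\psi(x-x')\,\sigma(x)\sigma(x')\,\big(\varrho(x)-\varrho(x')\big)^2\,dx\,dx'\\
&=2\int\varrho\,\big[g\,(\psi*\sigma)-\sigma\,(\psi*g)\big]\\
&=2\int\varrho\,\big[g\,(\psi*f)-f\,(\psi*g)\big].
\end{align*}
The last bracket is small, and it is also bounded by a constant times $e^{-|x|^2/K}$. Taking the geometric mean of the two bounds shows that the integral is small. On the left side, $\sigma\le2K$, and $\psi(x-x')\ge c\,e^{-K'(|x|^2+|x'|^2)}$ for some constants $c$ and $K'$. As $H$ is tame, it is small by Lemma~\ref{lem:norms}(a).
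\end{proof}

\end{document}
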